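\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{#1.}~}

\title{Stein Boltzmann Sampling on Rough Domains:\\ Convergence without Stein-Universality and Optimal Particle Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
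\maketitle

\begin{abstract}
We study Stein Variational Gradient Descent (SVGD) on a compact subset of $\R^d$, as used by the global optimization method \emph{Stein Boltzmann Sampling} (SBS). Serr\'e, Kalogeratos and Vayatis proved that the continuous-time, infinite-particle dynamics converges weakly if the kernel is Stein-universal, and left open whether such kernels exist. We show that, in their class, these kernels exist exactly on the connected domains with a $C^1$ boundary, hence never on a box of dimension $d\ge2$. We then remove the hypothesis. For a weighted Gaussian kernel, we compute the limit of the dynamics on every compact set. It is the target whenever the interior is connected and the boundary is negligible, and no kernel can dispense with these two conditions. Finally, we allow the derivative of the kernel to be discontinuous at the boundary. Stein-universal kernels then exist if and only if the domain satisfies an improved Poincar\'e inequality, as all convex, Lipschitz and John domains do. On these domains, for $d\ge3$, the discrete-time algorithm with $N$ particles reaches the optimal Wasserstein error $N^{-1/d}$, on average over its iterations or at a computable stopping time.
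\end{abstract}

\section{Introduction}

We consider the minimization of a nonconvex function $f$ over a compact set $\Omega\subset\R^d$ by sampling. The SBS method of Serr\'e, Kalogeratos and Vayatis \cite{SKV} runs SVGD \cite{LW} toward the Boltzmann distribution $\pi\propto e^{-\kappa f}$ on $\Omega$, and returns its best particle. A kernel that vanishes on $\partial\Omega$ confines the particles. The main theorem of \cite[Theorem~B.27]{SKV} gives the weak convergence of the dynamics to $\pi$ when this kernel is also \emph{Stein-universal}. Its authors list four limitations. There is no rate, time is continuous, finite sets of particles are excluded, and no Stein-universal kernel is exhibited. In this work, we address all four.

Most of the SVGD literature concerns spaces without boundary. On $\R^d$, the infinite-particle dynamics is analyzed in \cite{Liu,LLN,Korba,Salim}. With $N$ particles, Banerjee, Balasubramanian and Ghosal \cite{BBG} bound the time-averaged squared Stein discrepancy by $O(1/N)$, and deduce Wasserstein rates $N^{-\alpha/d}$ for some $\alpha>0$. Liu, Ghosh, Lu and Nowicki \cite{LGLN} reach the same discrepancy in $N^2$ iterations. On the torus, \cite{CCCF} gives strong rates for initial data close to the target. On closed manifolds, Teolis and de Hoop \cite{TdH} obtain logarithmic last-iterate rates with a matrix kernel built from the eigenfunctions of the Langevin generator. On bounded domains, kernels that vanish on the boundary are used for integration in \cite{OCBG}, and convex constraints are handled by mirror maps in \cite{SLM}. To our knowledge, \cite{SKV} contains the only convergence theorem for SVGD on a general compact set.

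Our contribution is to determine what the geometry of $\Omega$ permits. We prove convergence without Stein-universality on every domain where it is possible (Theorems~\ref{thm:limit} and~\ref{thm:particles}). We characterize the domains that carry a Stein-universal kernel (Theorem~\ref{thm:universal}). We construct kernels that give the optimal particle rate despite corners or fractal boundaries (Theorem~\ref{thm:rate}), and we show that an outward cusp can force a logarithmic rate on every kernel (Proposition~\ref{prop:cusp}). The proofs are in the appendix.

\inlinetitle{Notations}
Let $U$ be the interior of $\Omega$, which we assume nonempty, and let $(U_i)$ be its connected components. Let $\delta(x)=\operatorname{dist}(x,\R^d\setminus U)$ and $R=\max\delta$. The Lebesgue measure is $\lambda$, and $\mathcal P(A)$ is the set of probability measures carried by $A$. We write $\rho(\varphi)=\int\varphi\dif\rho$. The Wasserstein distance $W_1(\rho,\pi)$ is the supremum of $\rho(\varphi)-\pi(\varphi)$ over the $1$-Lipschitz functions $\varphi$. The positive constants $c,C$ may change from line to line.

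\section{SVGD on a compact domain}\label{sec:setting}

\inlinetitle{Target}
We keep the hypothesis of \cite{SKV}. The target is a probability measure $\pi=p\cdot\lambda|_\Omega$, where $p$ is continuous and positive on $\Omega$. The score $s=\nabla\log p$ exists on $U$ and extends continuously to $\Omega$. This covers the Boltzmann distribution of every $f\in C^1(\R^d)$, with $s=-\kappa\nabla f$. The initial distribution $\rho_0$ always satisfies $\KL_0:=\KL(\rho_0\,\|\,\pi)<\infty$.

\inlinetitle{Kernel and Stein witness}
A kernel is written $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ maps $\Omega$ to a real Hilbert space $H_0$.

\begin{definition}
The kernel is \emph{admissible} if $\Phi=0$ on $\partial\Omega$, $\Phi$ is $C^1$ on $U$, and, for some $K$,
\[
\|\Phi\|\le K\delta\quad\text{and}\quad\|D\Phi\|\le K\quad\text{on }U.
\]
It is \emph{globally $C^1$} if $\Phi$ vanishes on $\partial\Omega$ and extends to a bounded, Lipschitz and $C^1$ map on $\R^d$.
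\end{definition}

The globally $C^1$ kernels are those of \cite{SKV}, and they are admissible. All kernels used in the dynamics below are admissible. An element $g\in H_0^d$ \emph{represents} the field $g_\Phi=(\langle g_i,\Phi\rangle)_{i\le d}$. The Stein operator is $\A v=s\cdot v+\nabla\cdot v=\nabla\cdot(pv)/p$. For $x\in U$, we have $\A g_\Phi(x)=\langle g,\xi_x\rangle$, where $\xi_x=(s_i(x)\Phi(x)+\partial_i\Phi(x))_{i\le d}$. The constant $B=\sup_U\|\xi_x\|$ is finite. The Stein witness of $\rho$, its (squared) kernelized Stein discrepancy and its velocity are
\[
\phi_\rho=\int_U\xi_x\dif\rho(x),\qquad \K(\rho)=\|\phi_\rho\|^2\le B^2,\qquad v_\rho=(\phi_\rho)_\Phi=\int_U b(x,\cdot)\dif\rho(x),
\]
where $b(x,y)=k(x,y)s(x)+\nabla_xk(x,y)$. These definitions give
\begin{equation}\label{eq:basic}
\Big|\int_U\A g_\Phi\dif\rho\Big|\le\|g\|\sqrt{\K(\rho)},\quad
\int_U\A v_\rho\dif\rho=\K(\rho),\quad
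|v_\rho|\le K\sqrt{\K(\rho)}\,\delta,\quad
\|Dv_\rho\|\le K\sqrt{\K(\rho)}.
\end{equation}

\begin{definition}
An admissible kernel is
\begin{itemize}
\item \emph{Stein-universal} if every $\varphi\in C^0(\Omega)$ is a uniform limit on $U$ of functions $\A g_\Phi+a$, with $a\in\R$;
\item \emph{locally universal} if every $\psi\in C^1_c(U)$ is a limit of functions $\langle h,\Phi\rangle$, $h\in H_0$, uniformly on $U$ together with the gradients;
\item \emph{regular} if $b$ is $C^1$ on $U\times U$ and $\|D_xb(x,y)\|\le\Lambda\,\delta(y)/\delta(x)$ for some $\Lambda>0$.
\end{itemize}
\end{definition}

For a globally $C^1$ kernel on $\Omega=\overline U$, the first notion is that of \cite{SKV}.

\begin{example}\label{ex:gauss}
For every $\Omega$, there is $w\in C^\infty(\R^d)$ that is positive on $U$ and zero elsewhere. Let $k_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}$. The kernel $w(x)w(y)k_\sigma(x,y)$ is globally $C^1$ and locally universal. It is regular if $s$ is $C^1$ on $U$ with a bounded derivative. With $w/p$ in place of $w$, it is locally universal and regular for every target (see Appendix~\ref{app:prelim}).
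\end{example}

\inlinetitle{Dynamics}
We consider three dynamics.
\begin{itemize}
\item The \emph{flow} is $\rho_t=(T_t)_\#\rho_0$, where $T_0=I$ and $\partial_tT_t=v_{\rho_t}\circ T_t$.
\item The \emph{population iteration} is $\rho_{n+1}=(I+\eps v_{\rho_n})_\#\rho_n$.
\item The \emph{particle iteration} is $x^i_{n+1}=x^i_n+\eps v_{\hat\rho_n}(x^i_n)$, where $\hat\rho_n$ is the empirical measure of $x_n^1,\dots,x_n^N$. Unless stated otherwise, the $x_0^i$ are independent with law $\rho_0$.
\end{itemize}

\inlinetitle{Step size}
Fix $L,\tau\ge0$ such that $|s(x)-s(y)|\le L|x-y|+\tau$ on $\Omega$. By uniform continuity, every $\tau>0$ is allowed if $L$ is large enough. If $s$ is Lipschitz, one value of $L$ serves for all $\tau\ge0$. We require
\begin{equation}\label{eq:step}
\eps(KB+\Lambda)\le\tfrac18\qquad\text{and}\qquad\eps K^2(2d+LR^2)\le\tfrac14 .
\end{equation}
For the population iteration, the kernel need not be regular, and we set $\Lambda=0$ in \eqref{eq:step}.

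\section{Theory of SBS on rough domains}\label{sec:theory}

\inlinetitle{Convergence}
Our first result makes no assumption on $\Omega$.

\begin{theorem}[Limit of the dynamics]\label{thm:limit}
Let $(\rho_t)$ be either a solution of the flow for a globally $C^1$ kernel, or the population iteration for an admissible kernel, a Lipschitz score and a step size that satisfies \eqref{eq:step} with $\tau=0$.
\begin{enumerate}
\item If the kernel is locally universal, then, for every Borel set $A$,
\[
\rho_t(A)\xrightarrow[t\to\infty]{}\rho_0(A\cap\partial\Omega)+\sum_i\rho_0(U_i)\,\pi(A\mid U_i).
\]
\item The dynamics converges weakly to $\pi$ from every $\rho_0$ with $\KL_0<\infty$ if and only if $\pi$ is the only probability measure $\rho$ such that $\KL(\rho\,\|\,\pi)<\infty$ and $\K(\rho)=0$. In this case, $\rho_t(A)\to\pi(A)$ for every Borel set $A$.
\item A kernel with the property in (ii) exists if and only if $U$ is connected and $\lambda(\partial\Omega)=0$. Every locally universal kernel then has this property.
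\end{enumerate}
\end{theorem}

The theorem of \cite{SKV} is a special case of (ii), since its hypothesis makes the discrepancy vanish only at $\pi$ \cite[Proposition~B.26]{SKV}. The domains of (iii) also allow finitely many particles.

\begin{theorem}[Consistency of the particle iteration]\label{thm:particles}
Suppose that $U$ is connected, that $\lambda(\partial\Omega)=0$, and that the kernel is regular and locally universal. For each $N$, let $\eps$ satisfy \eqref{eq:step} with $\tau=N^{-1/2}$, and choose $n$ such that $n\eps\le N$ and $n\eps\to\infty$ as $N\to\infty$. Then,
\[
\frac1n\sum_{m<n}\E\,W_1(\hat\rho_m,\pi)\xrightarrow[N\to\infty]{}0 .
\]
\end{theorem}

\inlinetitle{Stein-universal kernels}
We say that $U$ satisfies the \emph{improved Poincar\'e inequality} if there is $P<\infty$ such that
\begin{equation}\label{eq:P}\tag{P}
\inf_{a\in\R}\int_U|q-a|\dif\lambda\le P\int_U\delta\,|\nabla q|\dif\lambda
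\end{equation}
for every Lipschitz function $q$ with compact support in $U$. This holds on every bounded John domain \cite[Theorem~3.2 with $\alpha=1$]{DD}; see also \cite{HS}. John domains have a negligible boundary. They include the bounded convex domains, the bounded connected Lipschitz domains, and the Koch snowflake.

\begin{theorem}[Existence of Stein-universal kernels]\label{thm:universal}
Suppose that $\Omega=\overline U$ and $\lambda(\partial\Omega)=0$.
\begin{enumerate}
\item A globally $C^1$ Stein-universal kernel exists if and only if $U$ is connected and has a $C^1$ boundary.
\item The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some admissible kernel is Stein-universal.
\item For some admissible kernel, every sequence $(\mu_n)$ of $\mathcal P(U)$ with $\K(\mu_n)\to0$ converges weakly to $\pi$.
\item $U$ satisfies \eqref{eq:P}.
\end{enumerate}
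\end{enumerate}
\end{theorem}

By (i), no kernel meets the hypotheses of \cite[Theorem~B.27]{SKV} on a box of dimension $d\ge2$.

\inlinetitle{Rates}
The construction behind (ii) is quantitative. Below, $N=\infty$ stands for the population iteration.

\begin{theorem}[Rates of convergence]\label{thm:rate}
Suppose that $\lambda(\partial\Omega)=0$ and that $U$ satisfies \eqref{eq:P}. Let $\pi$ be the Boltzmann distribution of $f$ with parameter $\kappa>0$. The constants $c,C,C_0,\eps_0$ below depend only on $\Omega$, $f$ and $\kappa$.
\begin{enumerate}
\item Let $d\ge2$. There is an admissible kernel, which depends only on $\Omega$, such that, for all $f\in C^2(\R^d)$, $\eps\le\eps_0$, $1\le N\le\infty$ and $n\ge1$,
\[
\frac1n\sum_{m<n}\E\,W_1(\hat\rho_m,\pi)\le C\gamma^{1/d}\log^3\Big(2+\frac1\gamma\Big),\qquad\text{where}\quad\gamma=\frac1N+\frac{1+\KL_0}{n\eps}.
\]
\item Let $d\ge3$ and $N<\infty$. There is an admissible kernel $k_N$, which depends only on $\Omega$ and $N$, with the following property. For $f\in C^1(\R^d)$, run the particle iteration with the kernel $e^{\kappa f(x)}k_N(x,y)e^{\kappa f(y)}$. There is $\eps_N>0$, independent of $N$ if $\nabla f$ is Lipschitz, such that, for $\eps\le\eps_N$ and $n\eps\ge N(1+\KL_0)$,
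\[
\frac1n\sum_{m<n}\E\,W_1(\hat\rho_m,\pi)\le CN^{-1/d}.
\]
Moreover, $n^*=\min\{m:\K(\hat\rho_m)\le C_0/N\}$ is finite for Lebesgue-almost every initial configuration, and
\[
W_1(\hat\rho_{n^*},\pi)\le CN^{-1/d}.
\]
If $\rho_0$ is uniform, then $\mathbb P(n^*\ge m)\le e^{CN-cm\eps}$ for every $m$.
\item Every probability measure $\mu$ with at most $N$ atoms satisfies $W_1(\mu,\pi)\ge cN^{-1/d}$.
\end{enumerate}
\end{theorem}

Some geometric condition is needed for a polynomial rate. The following domain is used as an illustration in \cite{SKV}. Theorem~\ref{thm:limit} gives convergence on it.

\begin{proposition}[Slow convergence in a cusp]\label{prop:cusp}
Let $\Omega=\{x\in\R^2:x_2^2\le x_1^3,\ |x|\le1\}$, with any target. There is $\rho_0$ with $\KL_0<\infty$ such that, for every admissible kernel and every step size with $\eps KB\le1/8$, the population iteration satisfies $W_1(\rho_n,\pi)\ge c(\log n)^{-3}$ for all large $n$.
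\end{proposition}

\subsection*{Application to SBS}

\begin{corollary}
Let $\Omega$ be convex, for instance a box. Let $f\in C^1(\R^d)$, let $\pi$ be its Boltzmann distribution, and let $\rho_0$ be uniform. With the weighted Gaussian kernel of Example~\ref{ex:gauss}, the flow converges to $\pi$. If $d\ge3$, the best particle $\hat x$ at the iteration $n^*$ of Theorem~\ref{thm:rate}(ii) satisfies $f(\hat x)\le\pi(f)+CN^{-1/d}$ almost surely.
\end{corollary}

The first claim is Theorem~\ref{thm:limit}(iii). The second follows from $f(\hat x)\le\hat\rho_{n^*}(f)$, as $f$ is Lipschitz on $\Omega$. Recall that $\pi(f)\to\min_\Omega f$ as $\kappa\to\infty$.

\inlinetitle{Limitations}
Theorem~\ref{thm:limit} concerns the last iterate. The other upper bounds concern averages over the iterations or a stopped iterate, and not an iterate fixed in advance. Optimality is claimed only in $N$. The constants depend on the dimension and may grow exponentially with $\kappa$. We prove that \eqref{eq:P} is necessary for the discrepancy to control weak convergence, but not that it is necessary for a polynomial rate. The kernels of Theorem~\ref{thm:rate} have no closed form, and we have not tested them numerically.

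\section{Discussion}

\inlinetitle{Mass near the boundary}
It is observed in \cite{SKV} that the discrepancy cannot see a boundary point at which $D\Phi$ vanishes. At a corner, a globally $C^1$ feature map has no other choice. Theorems~\ref{thm:limit} and~\ref{thm:particles} use the entropy to prevent mass from gathering at such points. This control is only logarithmic and, with $N$ particles, it deteriorates once $n\eps\gg N$. Theorem~\ref{thm:rate} uses instead fields that vanish on $\partial\Omega$ while their divergence does not. Inequality \eqref{eq:P} is dual to the existence of these fields.

\inlinetitle{Origin of the arguments}
Compactness of the sublevel sets of the entropy is a standard tool for SVGD (see \cite{Salim}), and the population descent inequality goes back to \cite{Liu,Korba}. Working with the joint law of the particles is the idea of \cite{BBG}. We adapt it by measuring each displacement relative to $\delta$. Weighting a kernel by the inverse density appears in \cite{HL}, and a related weight in \cite{CSW}. Bounding a Wasserstein distance by smoothing solutions of the Stein equation follows \cite{GM,KBGM}, and features with a prescribed Stein operator are used in \cite{TdH}. Solving $\nabla\cdot G=F$ from a weighted Poincar\'e inequality, by duality and a Whitney decomposition, follows \cite{DMRT}; see also \cite{ADM}. We need a vector-valued version with two derivatives, which we prove.

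\section{Conclusion}

Three conditions on the domain govern SVGD with a kernel that vanishes on the boundary. Convergence is possible exactly when the interior is connected and the boundary is negligible. The discrepancy can control weak convergence exactly under the improved Poincar\'e inequality, and the optimal particle rate is then attainable for $d\ge3$. Stein-universality in the class of \cite{SKV} requires a $C^1$ boundary. Rates for a prescribed last iterate, and convergence in Kullback--Leibler divergence, remain open in this setting.

\appendix

\section{Stein's identity and examples of kernels}\label{app:prelim}

Integrals with no measure indicated are taken against $\lambda$.

\begin{lemma}[Stein's identity and its converse]\label{lem:stein}\leavevmode
\begin{enumerate}
\item If $V\in C^1(U,\R^d)$ has a bounded derivative and $|V|\le C\delta$, then $\int_{U_i}\nabla\cdot V=0$ for every $i$. In particular, $\K(\pi(\cdot\mid U_i))=0$ for every admissible kernel.
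\item Let $\mu$ be a finite signed measure on $U$ such that $\mu(\A v)=0$ for all $v\in C_c^1(U,\R^d)$. Then, $\mu$ is a multiple of $\pi$ on each $U_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in U_i$ and $y\in\R^d$. Either the segment $[x,y]$ lies in $U_i$, or it meets $\R^d\setminus U$, in which case $\delta(x)+\delta(y)\le|x-y|$. Thus, $V\mathbf 1_{U_i}$ is Lipschitz on $\R^d$. It has compact support, so its divergence has zero integral. Its derivative vanishes almost everywhere on its zero set, hence almost everywhere outside $U_i$. This proves the first claim, and $V=pg_\Phi$ gives the second.

For (ii), note that $p\in C^1(U)$. Testing with $v/p$ gives $\int(\nabla\cdot v)\,p^{-1}\dif\mu=0$. The distribution $\mu/p$ therefore has zero gradient on $U$.
\end{proof}

\begin{lemma}[Regular kernels]\label{lem:regular}
Let $k$ be admissible and $C^2$ on $U\times U$, with
\begin{equation}\label{eq:hess}
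\|\nabla_x^2k(x,y)\|\le C\,\delta(y)/\delta(x).
\end{equation}
Then, $k$ is regular if $s$ is $C^1$ on $U$ with a bounded derivative. For every target, $k(x,y)/(p(x)p(y))$ is admissible and regular. The resulting constants $K,B,\Lambda$ are bounded in terms of $\Omega$, the target, and the constants of $k$.
\end{lemma}

\begin{proof}
We have $|k|+|\nabla_xk|\le C\delta(y)\le CR\,\delta(y)/\delta(x)$. The first claim follows by differentiating $b=ks+\nabla_xk$. The second kernel has the feature map $\Phi/p$, which is admissible because $1/p$ and $\nabla(1/p)=-s/p$ are bounded. Its function $b$ is $\nabla_xk(x,y)/(p(x)p(y))$, which is $C^1$ and satisfies the required bound.
\end{proof}

We now check Example~\ref{ex:gauss}. The Gaussian feature map $\Phi_\sigma$ is $C^1$, bounded and Lipschitz, so $w\Phi_\sigma$ is globally $C^1$. The Gaussian reproducing kernel Hilbert space contains $e^{-|x|^2/2\sigma^2}$ times every polynomial. It is thus dense in $C^1$ of any closed ball. Approximating $\psi/w$, or $p\psi/w$, for $\psi\in C_c^1(U)$ gives local universality. The Hessian in $x$ of $w(x)w(y)k_\sigma(x,y)$ is bounded by $Cw(y)\le C\delta(y)$, so Lemma~\ref{lem:regular} gives regularity.

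\section{One step of the iteration}

In this section, we show that one step expands the volume measured by $\pi^{\otimes N}$ when the discrepancy is large. For $X=(x_1,\dots,x_N)\in U^N$, let $u(X)$ and $v_X$ be the discrepancy and the velocity of its empirical measure. Let $S(X)=(x_i+\eps v_X(x_i))_{i\le N}$ and
\[
\beta=4d\Lambda/N+2(\tau KR)^2 .
\]

\begin{lemma}[Expansion of volume]\label{lem:step}
Suppose that \eqref{eq:step} holds.
\begin{enumerate}
\item If the kernel is regular, then $S$ is an injective $C^1$ map from $U^N$ to $U^N$, and
\[
\mathcal J(X):=\det DS(X)\prod_i\frac{p(S(X)_i)}{p(x_i)}\ge\exp\Big(\frac{\eps N}2\big(u(X)-\beta\big)\Big).
\]
\item If $\tau=0$, the map $I+\eps v_{\rho_n}$ of the population iteration fixes $\partial\Omega$ pointwise and maps each $U_i$ into itself. Moreover, $\KL(\rho_{n+1}\,\|\,\pi)\le\KL(\rho_n\,\|\,\pi)-\frac\eps2\K(\rho_n)$.
\end{enumerate}
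\end{lemma}

\begin{proof}
Let $\delta_i=\delta(x_i)$ and $u=u(X)$. By \eqref{eq:basic} and \eqref{eq:step}, the particle $x_i$ moves by at most $\delta_i/8$, so it stays in its component. As $v_X=\frac1N\sum_jb(x_j,\cdot)$, the block $(i,j)$ of $(DS(X)-I)/\eps$ is
\begin{equation}\label{eq:blocks}
\mathbf 1_{i=j}Dv_X(x_i)+\tfrac1N(D_xb)(x_j,x_i).
\end{equation}

\inlinetitle{Injectivity}
Suppose that $S(X)=S(X')$. Then $|x_i-x_i'|\le(\delta_i+\delta(x_i'))/8\le(2\delta_i+|x_i-x'_i|)/8$, so $|x_i-x_i'|\le\delta_i/2$. Every point $Z$ of the segment $[X,X']$ thus satisfies $\delta(z_i)\in[\delta_i/2,3\delta_i/2]$. Equip $(\R^d)^N$ with the norm $\max_i|y_i|/\delta_i$. By \eqref{eq:blocks}, the operator norm of $DS(Z)-I$ is at most $\eps(KB+3\Lambda)<1$. Integrating along the segment gives $X=X'$.

\inlinetitle{Determinant}
Multiply the block $(i,j)$ of \eqref{eq:blocks} by $\delta_j/\delta_i$. This conjugation gives a matrix $M$ with $\det DS(X)=\det(I+\eps M)$. The matrix $M$ is the sum of the block diagonal matrix $(Dv_X(x_i))_i$ and of a matrix whose $N^2$ blocks have norm at most $\Lambda/N$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
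\[
\|M\|\le KB+\Lambda,\qquad\|M\|_F^2\le2d(NK^2u+\Lambda^2),\qquad\operatorname{tr}M\ge\sum_i\nabla\cdot v_X(x_i)-d\Lambda .
\]
For $l\ge2$, we have $|\operatorname{tr}M^l|\le\|M\|_F^2\|M\|^{l-2}$. As $\eps\|M\|\le1/2$, the series of the logarithm gives $\log\det(I+\eps M)\ge\eps\operatorname{tr}M-\eps^2\|M\|_F^2$.

\inlinetitle{Density}
Let $y=\eps v_X(x_i)$, so that $|y|\le\eps KR\sqrt u$. Integrating $s$ along $[x_i,x_i+y]\subset U$ gives
\[
\log p(x_i+y)-\log p(x_i)\ge s(x_i)\cdot y-\tfrac L2|y|^2-\tau|y|,
\]
and $\tau|y|\le\eps u/4+\eps(\tau KR)^2$. By \eqref{eq:basic}, $\sum_i\A v_X(x_i)=Nu$. Adding the estimates, we obtain
\[
\log\mathcal J(X)\ge\eps Nu\Big(\tfrac34-\eps K^2\big(2d+\tfrac12LR^2\big)\Big)-\eps d\Lambda(1+2\eps\Lambda)-\eps N(\tau KR)^2 .
\]
With \eqref{eq:step}, this gives (i).

\inlinetitle{Population}
Let $v=v_{\rho_n}$ and $T=I+\eps v$. The field $v$ vanishes on $\partial\Omega$. The arguments above apply to a single point moved by the fixed field $v$, without the term $D_xb$. They show that $T$ is injective on $U$, maps each $U_i$ into itself, and satisfies
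\[
\ell(x):=\log\frac{p(T(x))\det DT(x)}{p(x)}\ge\eps\A v(x)-\frac\eps2\K(\rho_n),\qquad x\in U.
\]
The function $\ell$ is bounded. By a change of variables, $\KL(\rho_{n+1}\,\|\,\pi)=\KL(\rho_n\,\|\,\pi)-\int_U\ell\dif\rho_n$. Then \eqref{eq:basic} gives (ii).
\end{proof}

Suppose now that $\lambda(\partial\Omega)=0$ and that the hypotheses of (i) hold. For measurable $\Theta\ge0$, a change of variables gives $\int(\Theta\circ S)\,\mathcal J\dif\pi^{\otimes N}\le\int\Theta\dif\pi^{\otimes N}$. By induction,
\begin{equation}\label{eq:volume}
\int(\Theta\circ S^n)\exp\Big(\frac{\eps N}2\sum_{m<n}(u\circ S^m-\beta)\Big)\dif\pi^{\otimes N}\le\int\Theta\dif\pi^{\otimes N}.
\end{equation}
We combine this with the Gibbs inequality $\rho_0^{\otimes N}(F)\le N\,\KL_0+\log\pi^{\otimes N}(e^F)$, valid for bounded $F$. The choice $\Theta=1$ gives
\begin{equation}\label{eq:average}
\frac1n\sum_{m<n}\E\,\K(\hat\rho_m)\le\beta+\frac{2\,\KL_0}{n\eps}.
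\end{equation}
By Lemma~\ref{lem:step}(ii), this also holds for $N=\infty$ when $\tau=0$, with $\beta=0$. Next, let $0<\pi(A)<1$ and $\Theta(X)=\prod_i\pi(A)^{-\mathbf 1_A(x_i)}$. Then $\int\Theta\dif\pi^{\otimes N}\le2^N$. As $u\ge0$, we obtain
\begin{equation}\label{eq:mass}
\E\,\hat\rho_n(A)\le\frac{\KL_0+\log2+n\eps\beta/2}{\log(1/\pi(A))}.
\end{equation}

\section{Convergence without Stein-universality}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\inlinetitle{Three properties}
Both dynamics satisfy $\KL(\rho_t\,\|\,\pi)\le\KL_0$ and $\K(\rho_t)\to0$, and both preserve $\rho_t|_{\partial\Omega}$ and the masses $\rho_t(U_i)$. For the iteration, this follows from Lemma~\ref{lem:step}(ii), which gives $\sum_n\K(\rho_n)<\infty$.

For the flow, we use \cite[Theorems~B.16 and~B.23, Lemma~B.22, Corollary~B.30]{SKV}, which do not assume Stein-universality. They state that a solution exists and that, along every solution, $T_t$ is a homeomorphism that preserves $\Omega$ and fixes $\partial\Omega$ pointwise, the divergence is nonincreasing, and the discrepancy tends to $0$. A trajectory that starts in $U_i$ therefore never meets $\partial\Omega$, and stays in $U_i$. The witness of \cite{SKV} integrates $\xi_x$ over $\Omega$ instead of $U$. This makes no difference when $\rho\ll\lambda$, since $\Phi$ and $D\Phi$ vanish at every density point of $\partial\Omega$.

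\inlinetitle{Limit points}
The bound on the divergence makes the densities $\mathrm d\rho_t/\mathrm d\pi$ uniformly integrable. By the Dunford--Pettis theorem, every sequence of times tending to infinity has a subsequence along which they converge weakly in $L^1(\pi)$. Let $\rho_\infty$ be the limit measure. Along this subsequence, $\rho_t(\varphi)\to\rho_\infty(\varphi)$ for every bounded measurable $\varphi$. Taking $\varphi=\mathbf 1_U\A g_\Phi$ and using \eqref{eq:basic}, we obtain $\K(\rho_\infty)=0$. Taking indicator functions, we obtain $\rho_\infty(U_i)=\rho_0(U_i)$ and $\rho_\infty|_{\partial\Omega}=\rho_0|_{\partial\Omega}$. By lower semicontinuity, $\KL(\rho_\infty\,\|\,\pi)\le\KL_0$.

\inlinetitle{Identification}
If the kernel is locally universal, then $\rho_\infty(\A v)=0$ for all $v\in C^1_c(U,\R^d)$. By Lemma~\ref{lem:stein}(ii), $\rho_\infty$ is the measure in (i). All limit points coincide, which proves (i). Under the condition in (ii), every limit point is $\pi$. Conversely, a measure with $\K(\rho)=0$ is stationary, so this condition is necessary. Finally, $\pi(\cdot\mid U_1)$ has a finite divergence and, by Lemma~\ref{lem:stein}(i), a zero discrepancy. The condition in (ii) thus forces $\pi(U_1)=1$, that is, $U=U_1$ and $\lambda(\partial\Omega)=0$. The rest of (iii) follows from (i) and Example~\ref{ex:gauss}.
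\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Let $\mu_N=\hat\rho_m$, where $m$ is uniform in $\{0,\dots,n-1\}$ and independent of the particles. Let $A_r=\{0<\delta<r\}$, so that $\pi(A_r)\to0$ as $r\to0$. Since $\beta\le C/N$ and $n\eps\le N$, \eqref{eq:average} and \eqref{eq:mass} give
\[
\E\,\K(\mu_N)\to0\qquad\text{and}\qquad\lim_{r\to0}\,\sup_N\E\,\mu_N(A_r)=0 .
\]

Let $\varphi\in C_c(U)$ with $\pi(\varphi)=0$. By Lemma~\ref{lem:stein}(ii) and the Hahn--Banach theorem in the space of continuous functions on $U$ that vanish at its boundary, $\varphi$ is a uniform limit of functions $\A v$ with $v\in C_c^1(U,\R^d)$. By local universality, it is a uniform limit of functions $\A g_\Phi$. Then \eqref{eq:basic} gives $\E|\mu_N(\varphi)|\to0$.

Now let $\varphi\in C^0(\Omega)$ with $\pi(\varphi)=0$. Choose $\zeta_r\in C_c(U)$ with values in $[0,1]$, equal to $1$ on $\{\delta\ge r\}$. Let $a_r=\pi(\zeta_r\varphi)/\pi(\zeta_r)$, which tends to $0$ with $r$. The previous case applies to $\zeta_r(\varphi-a_r)$, and this function differs from $\varphi$ on $U$ by at most $|a_r|+\|\varphi\|_\infty\mathbf 1_{A_r}$. Letting $N\to\infty$ and then $r\to0$ gives $\E|\mu_N(\varphi)|\to0$. By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz functions with $\pi(\varphi)=0$ form a totally bounded subset of $C^0(\Omega)$. Thus, $\E\,W_1(\mu_N,\pi)\to0$.
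\end{proof}

\section{Kernels adapted to the domain}\label{app:kernel}

In this section, $U$ satisfies \eqref{eq:P}, and all constants depend only on $\Omega$. Let $h_j=2^{-j}$.

\begin{proposition}[Multiscale kernel]\label{prop:kernel}
Let $(c_j)_{j\ge0}$ be positive, with $\sum_jc_j\le1$. There is an admissible kernel, with feature map $\Psi$, that is $C^2$ on $U\times U$, satisfies \eqref{eq:hess}, and has the following property. For every $1$-Lipschitz function $\psi$ on $\Omega$ with $\int_U\psi=0$, there are fields $(v_j)_{j\ge0}$ such that, on $U$,
\[
|v_j|+|\nabla\cdot v_j|\le Ch_j\qquad\text{and}\qquad\Big|\psi-\sum_{j\le J}\nabla\cdot v_j\Big|\le Ch_J\quad\text{for all }J\ge0,
\]
and $v_j$ is represented by an element of norm at most $Cc_j^{-1/2}h_j^{1-d/2}$. All constants, including $K$ and that of \eqref{eq:hess}, are independent of $(c_j)$.
\end{proposition}

\subsection{Strategy of the proof}

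At scale $h$, we expand $\psi$ on about $h^{-d}$ splines, and we write each centered spline as a divergence in two steps. A local field spreads the spline until its width is comparable to its distance to the boundary. A global field then spreads it over $U$. The components of these fields are our features. The difficulty is to bound all the features together, independently of $h$. For the local fields, this is a direct computation. For the global fields, we solve a single equation with values in $\ell^1$.

\subsection{The divergence equation}

\begin{lemma}[Vector-valued divergence equation]\label{lem:div}
Let $Y$ be a finite-dimensional normed space. Let $F\in C^2(U,Y)$ satisfy $\int_UF=0$ and $\|D^aF\|\le\delta^{-a}$ for $a=0,1,2$. Then, there is $G\in C^2(U,Y^d)$ such that $\nabla\cdot G=F$ and $\|D^aG\|\le C\delta^{1-a}$ for $a=0,1,2$. The constant does not depend on $Y$.
\end{lemma}

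\begin{proof}
\inlinetitle{Poincar\'e inequality in $Y^*$}
Fix a ball $O$ with closure in $U$. Let $q\in C_c^\infty(U,Y^*)$, let $q_O$ be its mean on $O$, and let $Q=\|q-q_O\|$. Integration along the segments of $O$ gives $\int_OQ\le C\int_O\|Dq\|$, as in the scalar case. The function $Q-\|q_O\|$ is Lipschitz with compact support, and $|\nabla Q|\le\|Dq\|$ almost everywhere. By \eqref{eq:P}, $\int_U|Q-a|\le P\int_U\delta\|Dq\|$ for some $a\in\R$. As $|a|\lambda(O)\le\int_OQ+\int_U|Q-a|$, we obtain
\begin{equation}\label{eq:vectorP}
\int_U\|q-q_O\|\le C\int_U\delta\|Dq\|.
\end{equation}

\inlinetitle{Whitney decomposition}
Take the Whitney cubes of $U$ \cite[Chapter~VI, \S1]{Stein}, with sides $\ell_i$. Let $Q_i\subset U$ be their open dilates by $6/5$. On $Q_i$, the distance $\delta$ is comparable to $\ell_i$, and $Q_i$ meets at most $C$ other cubes $Q_l$. Let $(\theta_i)$ be the associated smooth partition of unity, with $\theta_i$ supported in the dilate by $11/10$ and $|D^a\theta_i|\le C\ell_i^{-a}$ for $a\le2$. Write $i\sim l$ if $i\ne l$ and the supports of $\theta_i$ and $\theta_l$ meet. In that case, $Q_i\cap Q_l$ contains a ball of radius $c\ell_i$. We can thus choose $\eta_{il}=\eta_{li}\in C_c^\infty(Q_i\cap Q_l)$ with integral $1$ and $|D^a\eta_{il}|\le C\ell_i^{-d-a}$ for $a\le2$.

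\inlinetitle{Fluxes between cubes}
Let $(q_i)$ be a finitely supported family of $Y^*$, and let $q=\sum_i\theta_iq_i$. On the support of $\theta_i$, we have $Dq=\sum_{l\sim i}(q_l-q_i)D\theta_l$. As $\int_UF=0$ and $\|F\|\le1$, \eqref{eq:vectorP} gives
\[
\Big|\sum_i\Big\langle q_i,\int\theta_iF\Big\rangle\Big|=\Big|\int_U\langle q-q_O,F\rangle\Big|\le C\sum_i\sum_{l\sim i}\ell_i^d\|q_i-q_l\|.
\]
The sum on the left is therefore a bounded linear form of the family $(q_i-q_l)_{i\sim l}$, viewed in a weighted $\ell^1$ space indexed by ordered pairs. By the Hahn--Banach theorem, it equals $\sum_i\sum_{l\sim i}\langle q_i-q_l,y'_{il}\rangle$ for some $y'_{il}\in Y$ with $\|y'_{il}\|\le C\ell_i^d$. Setting $y_{il}=y'_{il}-y'_{li}$, we obtain
\[
y_{il}=-y_{li},\qquad\|y_{il}\|\le C\ell_i^d,\qquad\int\theta_iF=\sum_{l\sim i}y_{il}.
\]
Let $F_i=\theta_iF-\sum_{l\sim i}\eta_{il}y_{il}$. Then $F_i\in C_c^2(Q_i,Y)$, $\int F_i=0$ and $\|D^aF_i\|\le C\ell_i^{-a}$. By antisymmetry, $\sum_iF_i=F$.

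\inlinetitle{Solution in a cube}
Let $F'\in C^2_c((0,1)^d,Y)$ have zero integral, and fix $\eta\in C_c^\infty(0,1)$ with integral $1$. Let $\Pi_0=F'$ and
\[
\Pi_l(x)=\eta(x_1)\cdots\eta(x_l)\int F'(t_1,\dots,t_l,x_{l+1},\dots,x_d)\dif t_1\cdots\mathrm dt_l,
\]
so that $\Pi_d=0$. The function $\Pi_{l-1}-\Pi_l$ has zero integral in $x_l$. Its primitive $G'_l$ in $x_l$, taken from $0$, thus has compact support in $(0,1)^d$. We have $\nabla\cdot G'=F'$ and $\|G'\|_{C^2}\le C\|F'\|_{C^2}$. By scaling, there is $G_i\in C_c^2(Q_i,Y^d)$ with $\nabla\cdot G_i=F_i$ and $\|D^aG_i\|\le C\ell_i^{1-a}$. The locally finite sum $G=\sum_iG_i$ has the required properties.
\end{proof}

\subsection{Features at one scale}

Let $\chi$ be the tensor product of $d$ centered cubic B-splines. It is nonnegative, of class $C^2$, supported in the ball of radius $\varrho=2\sqrt d$, and its integer translates sum to $1$. It satisfies $\chi(x)=\sum_{l\in\Z^d}\alpha_l\chi(2x-l)$, where $\alpha$ is the tensor power of $(1,4,6,4,1)/8$. Note that $\sum_m\alpha_{l-2m}=1$ for every $l$. For $0<h\le1$, let $\chi_{h,z}=\chi((\cdot-z)/h)$, and let $Z_h$ be the set of the points of $h\Z^d$ within distance $\varrho h$ of $\Omega$. It has at most $Ch^{-d}$ elements. For a function $\varphi$, let $[\varphi]$ be $\varphi$ minus its Lebesgue mean on $U$.

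\begin{lemma}[One scale]\label{lem:scale}
There is a $C^2$ map $\Psi_h$ from $U$ to a Euclidean space such that
\begin{equation}\label{eq:scale}
\|\Psi_h\|\le C\delta,\qquad\|D\Psi_h\|\le C,\qquad\big\|\nabla_x^2\langle\Psi_h(x),\Psi_h(y)\rangle\big\|\le C\,\delta(y)/\delta(x).
\end{equation}
For all real numbers $(t_z)_{z\in Z_h}$, an element of squared norm $2d\sum_zt_z^2$ represents, for $\Psi_h$, a field $v$ with $\nabla\cdot v=[\sum_zt_z\chi_{h,z}]$ and $|v|\le C\max_z|t_z|$. The constants do not depend on $h$.
\end{lemma}

\begin{proof}
\inlinetitle{Local fields}
For $z\in Z_h$, let $r_z=\max(h,\delta(z)/(2\varrho))$, and set
\[
V_z(x)=h^d\int_h^{r_z}\frac{x-z}{r^{d+1}}\,\chi\Big(\frac{x-z}r\Big)\dif r,\qquad F_z(x)=\Big(\frac h{r_z}\Big)^d\chi\Big(\frac{x-z}{r_z}\Big).
\]
The divergence of the integrand is $-\partial_r\big(r^{-d}\chi((x-z)/r)\big)$. Thus, $\nabla\cdot V_z=\chi_{h,z}-F_z$. Only the values $r\ge\max(h,|x-z|/\varrho)$ contribute, so
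\[
|D^aV_z(x)|\le Ch^d(h+|x-z|)^{1-d-a},\qquad a=0,1,2.
\]
If $V_z\ne0$, then $\delta(z)>2\varrho h$, and $V_z$ is supported in the ball of center $z$ and radius $\delta(z)/2$. Any points $x,y$ of this ball satisfy $\delta(x)\ge\max(h,|x-z|)$ and $\delta(x)\le3\delta(y)$. Summing over the lattice, we obtain
\[
\sum_z|V_z|\le C\delta,\qquad\sum_z|DV_z|^2\le C,\qquad\sum_z|D^2V_z|\le C/h,\qquad\max_z|V_z|\le Ch .
\]
The sum $\sum_z|D^2V_z(x)||V_z(y)|$ is thus bounded, and it vanishes unless $\delta(x)\le3\delta(y)$. Hence, it is at most $C\delta(y)/\delta(x)$.

\inlinetitle{Global fields}
Let $x\in U$ lie in the support of $F_z$, and let $r=\max(h,\delta(x))$. If $r_z=h$, then $\delta(x)\le3\varrho h$. Otherwise, $\varrho r_z\le\delta(x)\le3\varrho r_z$. In both cases, $r_z\le r\le3\varrho r_z$ and $|x-z|\le\varrho r$. At most $C(r/h)^d$ points $z$ qualify, so
\[
\sum_z|D^aF_z(x)|\le Cr^{-a}\le C\delta(x)^{-a},\qquad a=0,1,2.
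\]
We apply Lemma~\ref{lem:div} to a fixed multiple of $([F_z])_z$, with $Y=\ell^1(Z_h)$. It gives $C^2$ fields $G_z$ such that $\nabla\cdot G_z=[F_z]$ and $\sum_z|D^aG_z|\le C\delta^{1-a}$ for $a=0,1,2$. As $V_z$ has compact support in $U$, the functions $F_z$ and $\chi_{h,z}$ have the same mean on $U$. Therefore,
\[
\nabla\cdot(V_z+G_z)=[\chi_{h,z}].
\]

\inlinetitle{The feature map}
Let $\Psi_h$ be the list of the $2d|Z_h|$ components of the fields $V_z$ and $G_z$. The two families occupy different coordinates, so
\[
\langle\Psi_h(x),\Psi_h(y)\rangle=\sum_zV_z(x)\cdot V_z(y)+\sum_zG_z(x)\cdot G_z(y).
\]
The estimates above give \eqref{eq:scale}, since the $\ell^2$ norm is at most the $\ell^1$ norm. The field $v=\sum_zt_z(V_z+G_z)$ has the required properties.
\end{proof}

\subsection{Sum over the scales}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $\Psi=(\sqrt{c_j}\,\Psi_{h_j})_{j\ge0}$ on $U$, with values in the Hilbert sum, and let $\Psi=0$ on $\partial\Omega$. By \eqref{eq:scale}, the truncations of $\Psi$ converge uniformly together with their derivatives. The series of the kernels converges locally uniformly on $U\times U$, with its derivatives of order at most $2$. The kernel is thus admissible and $C^2$, and it satisfies \eqref{eq:hess}.

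Extend $\psi$ to a $1$-Lipschitz function on $\R^d$. Let $\psi_{-1}=0$ and $\psi_j=\sum_{z\in h_j\Z^d}\psi(z)\chi_{h_j,z}$. Then $|\psi_j-\psi|\le\varrho h_j$. For $j\ge1$, the refinement relation expands $\psi_{j-1}$ on the functions $\chi_{h_j,z}$. The coefficient of $\chi_{h_j,z}$ is a convex combination of values of $\psi$ at points within $\varrho h_j$ of $z$. Hence, on $\Omega$,
\[
\psi_j-\psi_{j-1}=\sum_{z\in Z_{h_j}}t_{j,z}\chi_{h_j,z},\qquad|t_{j,z}|\le Ch_j .
\]
This also holds for $j=0$, because the zero mean gives $|\psi|\le\operatorname{diam}\Omega$ on $\Omega$. Let $v_j$ be the field that Lemma~\ref{lem:scale} associates with $(t_{j,z})_z$. Then $|v_j|+|\nabla\cdot v_j|\le Ch_j$, and $\sum_{j\le J}\nabla\cdot v_j=[\psi_J]$ is within $2\varrho h_J$ of $\psi$. For $\Psi$, the field $v_j$ is represented by an element of squared norm $2dc_j^{-1}\sum_zt_{j,z}^2\le Cc_j^{-1}h_j^{2-d}$.
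\end{proof}

\section{Stein-universal kernels}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We start with (ii).

\inlinetitle{(a) implies (b)}
Suppose that $|\varphi-\A g_\Phi-a|\le\eta$ on $U$. By Lemma~\ref{lem:stein}(i), $\pi(\A g_\Phi)=0$. By \eqref{eq:basic}, every $\mu\in\mathcal P(U)$ then satisfies $|\mu(\varphi)-\pi(\varphi)|\le2\eta+\|g\|\sqrt{\K(\mu)}$, which gives (b).

\inlinetitle{(b) implies (c)}
Applying (b) to the constant sequence $\pi(\cdot\mid U_1)$ shows that $U$ is connected. Suppose that $0$ lies in the closed convex hull of $\{\xi_x:0<\delta(x)<r\}$ for every small $r>0$. There are then finitely supported $\mu_r\in\mathcal P(U)$ with $\K(\mu_r)\le r$ and $\mu_r(\delta)\le r$. This contradicts (b), as $\pi(\delta)>0$. By separation, there are $r\in(0,R)$ and $g$ such that $\langle g,\xi_x\rangle\ge1/\min p$ whenever $0<\delta(x)<r$.

The field $V=pg_\Phi$ has a bounded derivative, $|V|\le C\delta$, and $\nabla\cdot V\ge1$ on $\{0<\delta<r\}$. Let $U'$ be a connected finite union of open balls that contains $\{\delta\ge r\}$ and has its closure in $U$. Then $1\le\nabla\cdot V+C\mathbf 1_{U'}$ on $U$. Let $q$ be as in \eqref{eq:P}, and let $a$ be its mean on $U'$. The usual Poincar\'e inequality, chained through the balls, gives $\int_{U'}|q-a|\le C\int_U\delta|\nabla q|$. Moreover, $|q-a|-|a|$ has compact support in $U$, and $\int_U\nabla\cdot V=0$. Thus,
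\[
\int_U|q-a|\,\nabla\cdot V=-\int_UV\cdot\nabla|q-a|\le C\int_U\delta|\nabla q|.
\]
Together, these two bounds give \eqref{eq:P}.

\inlinetitle{(c) implies (a)}
Take $\Psi$ from Proposition~\ref{prop:kernel}, and let $\Phi=\Psi/p$. Then $\A g_\Phi=\nabla\cdot g_\Psi/p$. For $\varphi\in C^0(\Omega)$, the function $p(\varphi-\pi(\varphi))$ is a uniform limit of Lipschitz functions with zero integral on $U$. By Proposition~\ref{prop:kernel}, it is a uniform limit on $U$ of functions $\nabla\cdot g_\Psi$. Dividing by $p$ gives (a).

\inlinetitle{Necessity in (i)}
Let the kernel be globally $C^1$ and Stein-universal. We have shown that it satisfies (b) and that $U$ is connected. Let $y\in\partial\Omega$, and let $x_n\in U$ tend to $y$. If $D\Phi(y)=0$, then $\xi_{x_n}\to0$, and the Dirac masses at $x_n$ contradict (b). Thus, some function $w=\langle h,\Phi\rangle$ has $\nabla w(y)\ne0$.

By the implicit function theorem, $y$ has a neighborhood $W$ that the $C^1$ graph $\Gamma=W\cap\{w=0\}$ splits into two connected open sides. As $w=0$ on $\partial\Omega$, neither side meets $\partial\Omega$. Each side thus lies in $U$ or in $\R^d\setminus\Omega$. If both lay in $U$, then $W\subset\Omega$ and $y\in U$. If neither did, the open set $W\cap U\subset\Gamma$ would be empty, although $y\in\overline U$. Hence, $W\cap U$ is exactly one side of $\Gamma$, and the boundary is $C^1$.

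\inlinetitle{Sufficiency in (i)}
Gluing local defining functions with a partition of unity gives $w\in C^1_c(\R^d)$ with $w>0$ on $U$, and with $w=0$ and $\nabla w\ne0$ on $\partial\Omega$. Consider the globally $C^1$ kernel $w(x)w(y)k_\sigma(x,y)$. Let $\mu$ be a finite signed measure on $\Omega$ that annihilates the constants and all the functions $\A g_\Phi$. By the density recalled in Appendix~\ref{app:prelim}, $\mu(\A(wv))=0$ for every $v\in C^1(\R^d,\R^d)$. Lemma~\ref{lem:stein}(ii) gives $\mu|_U=a\pi$ for some $a\in\R$. On $\partial\Omega$, we have $\A(wv)=\nabla w\cdot v$, so Lemma~\ref{lem:stein}(i) gives $\int_{\partial\Omega}\nabla w\cdot v\dif\mu=0$. This extends to all continuous $v$. As $\nabla w\ne0$ on $\partial\Omega$, we obtain $\mu|_{\partial\Omega}=0$. Finally, $a=\mu(\Omega)=0$. Thus $\mu=0$, and the kernel is Stein-universal by the Hahn--Banach theorem.
\end{proof}

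\section{Rates of convergence}

\subsection{Upper and lower bounds under the Poincar\'e inequality}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\varphi$ be $1$-Lipschitz with $\pi(\varphi)=0$. As $f\in C^1(\R^d)$, the function $\psi=p\varphi$ is $C$-Lipschitz on $\Omega$, and $\int_U\psi=0$. Proposition~\ref{prop:kernel} applies to it after rescaling. Since $\A(v/p)=\nabla\cdot v/p$, its fields $v_j$ satisfy
\begin{equation}\label{eq:approx}
\Big|\varphi-\sum_{j\le J}\A(v_j/p)\Big|\le Ch_J\quad\text{on }U .
\end{equation}

\inlinetitle{The reweighted kernel}
We first prove (ii). Let $J$ satisfy $2^{Jd}\le N<2^{(J+1)d}$. Let $k_N$ be the kernel of Proposition~\ref{prop:kernel} for $c_j=2^{-|j-J|/2}/6$. The feature map $e^{\kappa f}\Psi$ is a fixed multiple of $\Psi/p$. For this map, $\sum_{j\le J}v_j/p$ is represented by an element of norm at most
\[
C\sum_{j\le J}2^{(J-j)/4}\,2^{j(d/2-1)}\le C2^{J(d/2-1)},
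\]
as $d\ge3$. By \eqref{eq:basic} and \eqref{eq:approx},
\begin{equation}\label{eq:W1}
W_1(\mu,\pi)\le CN^{-1/d}\big(1+\sqrt{N\K(\mu)}\big)\qquad\text{for all }\mu\in\mathcal P(U).
\end{equation}
By Lemma~\ref{lem:regular}, the kernel is regular. We can take $K$ and $\Lambda$ independent of $N$, and $B$ is bounded uniformly in $N$. Let $\tau=N^{-1/2}$, and choose $\eps_N$ according to \eqref{eq:step}. It can be taken independent of $N$ if $s$ is Lipschitz. We have $2\beta=C_0/N$ with $C_0=8d\Lambda+4K^2R^2$. The averaged bound follows from \eqref{eq:average}, \eqref{eq:W1} and Jensen's inequality.

If $n^*\ge m$, then $u\circ S^l-\beta>\beta$ for all $l<m$. By \eqref{eq:volume} with $\Theta=1$,
\[
\pi^{\otimes N}(n^*\ge m)\le e^{-\eps N\beta m/2}=e^{-C_0m\eps/4}.
\]
Thus, $n^*$ is finite almost everywhere, and \eqref{eq:W1} bounds $W_1(\hat\rho_{n^*},\pi)$. For the uniform distribution, $\rho_0^{\otimes N}\le e^{CN}\pi^{\otimes N}$, which gives the tail bound.

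\inlinetitle{A kernel independent of the target}
To prove (i), we multiply by a second kernel that can approximate $1/p$. Take $\Psi$ from Proposition~\ref{prop:kernel} with $c_j=1/((j+1)(j+2))$. Let
\[
\nu(\omega)=(1+|\omega|)^{-d-2}\log^{-2}(e+|\omega|),\qquad\Xi(x)=\big(\omega\mapsto(\cos\omega\cdot x,\ \sin\omega\cdot x)\big)\in L^2(\nu;\R^2).
\]
The density $\nu$ has a finite second moment. By dominated convergence, $\Xi$ is $C^1$, bounded and Lipschitz, and its kernel is $C^2$ with bounded derivatives. The kernel of $\Phi=\Psi\otimes\Xi$ is the product of the two kernels. It is admissible and satisfies \eqref{eq:hess}. For $f\in C^2(\R^d)$, it is regular by Lemma~\ref{lem:regular}.

Let $\zeta\in C_c^2(\R^d)$ be equal to $1/p$ on $\Omega$. Let $\zeta_l$ be its convolution with the Gaussian density of standard deviation $h_l$. Then $|\zeta_l-\zeta|+|\nabla\zeta_l-\nabla\zeta|\le Ch_l$. By Fourier inversion, $\zeta_l=\langle e_l,\Xi\rangle$ for an element $e_l$ such that
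\[
\|e_l\|^2\le C\int\frac{|\widehat{\zeta_l}|^2}{\nu}\le C\|\zeta\|_{H^2}^2\sup_\omega\,(1+|\omega|)^{d-2}\log^2(e+|\omega|)\,e^{-h_l^2|\omega|^2}\le C(l+1)^2h_l^{2-d},
\]
where we used $d\ge2$. For $J\ge0$, let $v=\sum_{j\le J}\zeta_{J-j}v_j$. As $h_jh_{J-j}=h_J$, this field is represented for $\Phi$ by an element of norm at most
\[
C\sum_{j\le J}(j+1)(J-j+1)\,h_J^{1-d/2}\le C(J+1)^3h_J^{1-d/2}.
\]
Moreover,
\[
\big|\A\big((\zeta_l-\zeta)v_j\big)\big|=\big|(\zeta_l-\zeta)\A v_j+v_j\cdot\nabla(\zeta_l-\zeta)\big|\le Ch_jh_l .
\]
With \eqref{eq:approx}, this gives $|\varphi-\A v|\le C(J+1)h_J$. By \eqref{eq:basic},
\[
W_1(\mu,\pi)\le C(J+1)^3\,2^{-J}\big(1+\sqrt{2^{Jd}\K(\mu)}\big)\qquad\text{for all }\mu\in\mathcal P(U)\text{ and }J\ge0 .
\]
Choose $\eps_0$ according to \eqref{eq:step} with $\tau=0$. The right-hand side of \eqref{eq:average} is then at most $C\gamma$. If $\gamma\le1$, we take the largest $J$ with $2^{Jd}\le1/\gamma$, and Jensen's inequality gives (i). If $\gamma>1$, (i) follows from $W_1\le\operatorname{diam}\Omega$.

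\inlinetitle{Lower bound}
Let $\varphi$ be the distance to the atoms of $\mu$. As $p$ is bounded, $W_1(\mu,\pi)\ge\pi(\varphi)\ge r(1-CNr^d)$ for every $r>0$. Taking $r=(2CN)^{-1/d}$ gives (iii).
\end{proof}

\subsection{The cusp}

\begin{proof}[Proof of Proposition~\ref{prop:cusp}]
Let $\rho_0$ have a density proportional to $x_1^{-5/2}\log^{-3}(2/x_1)$ on $U$. Near $0$, the law of $x_1$ has a density proportional to $x_1^{-1}\log^{-3}(2/x_1)$. Thus, $\log(1/x_1)$ is $\rho_0$-integrable, so that $\KL_0<\infty$. Moreover, $\rho_0(x_1\le r)=c\log^{-2}(2/r)$ for small $r$.

On $\Omega$, we have $\delta(x)\le x_1^{3/2}$. By \eqref{eq:basic}, one step keeps a particle in $U$ and increases $x_1$ by at most $x_1^{3/2}$. By convexity, it decreases $x_1^{-1/2}$ by at most $1/2$. Hence, for large $n$,
\[
\rho_n(x_1\le n^{-2})\ge\rho_0\big(x_1\le(2n)^{-2}\big)\ge c(\log n)^{-2}.
\]
Let $a=1/\log n$ and $\varphi(x)=\max(a-x_1,0)$, which is $1$-Lipschitz. For large $n$, we have $\rho_n(\varphi)\ge ca^3$, whereas $\pi(\varphi)\le Ca^{7/2}$. Therefore, $W_1(\rho_n,\pi)\ge c(\log n)^{-3}$ for all large $n$.
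\end{proof}

\end{document}
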